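\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\title{A Two-Thirds Law for Mass-Based Revival in e-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\maketitle

\begin{abstract}
e-means (Bessa et al., 2026) can come to rest only at a Lloyd fixed point whose clusters all have mass at least \(0.1/k\). For a single Gaussian in the plane, we prove that every such point has loss at least \(k^{-2/3}\) up to logarithms, against an optimum of order \(1/k\). The exponent is sharp among near-Gaussian densities. The loss ratio is also unbounded for the three-dimensional Gaussian, and polynomial in \(k\) for suitable Student distributions in every dimension.
\end{abstract}

\section{Introduction}

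Lloyd's algorithm stops when every center is the mean of the observations nearest to it \citep{lloyd}. e-means \citep{bessa} tracks these means with exponential averages over mini-batches. It also relocates, or \emph{revives}, each center whose share of the data falls below \(0.1/k\). \citet{assylbekov} shows that revival can replace a global optimum by an arbitrarily worse Lloyd fixed point. That example lies on a line, needs an isolated observation, and trains for \(10n\) epochs on \(n\) observations.

We ask how far the failure extends beyond such data. To come to rest, e-means must meet two conditions. The revival threshold forces cells to grow quickly where the density falls. We show that the fixed-point condition limits this growth, whatever the shapes of the cells.

Our main result is that the two conditions conflict already on one standard Gaussian. In the plane, \emph{every} fixed point that passes the revival check has loss at least \(k^{1/3-o(1)}\) times the optimum (Proposition~\ref{prop:lower}), so no seeding or donor rule can find a good one. The ratio remains unbounded in dimension three, and for heavy tails in every dimension. Proposition~\ref{prop:sharp} matches the planar exponent on a vanishing perturbation of the Gaussian. Section~\ref{sec:runs} derives consequences for runs with a fixed number of epochs.

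The closest earlier analyses, by \citet{assylbekov} and \citet{weissa}, trace the failure to rare groups far from the other data. Our densities are smooth and unimodal. High-resolution theory predicts that optimal quantizers have light cells in the tails \citep{gersho,glp}, but it does not describe the other fixed points. Nor does a mass constraint alone explain our bounds. For \(d\ge3\), a distribution with a moment of order greater than \(2d/(d-2)\) can be divided into \(k\) parts of exactly equal mass with loss \(O(k^{-2/d})\) (\citealp[Theorem~1.1]{quattrocchi}; see also \citealp{chevallier}). This covers the three-dimensional Gaussian and part of our Student range. Our main tool is a virial identity, obtained by the classical method of testing a stationarity condition against a radial vector field \citep{pohozaev}.

All bounds are asymptotic in \(k\), and we draw no conclusion about embedding benchmarks. They concern the mass-based rule and do not apply to its distance-based or cost-based successors \citep{weissa,weissb}.

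Let \(X\) have distribution \(P\) and density \(f\) on \(\mathbb R^d\). For centers \(C=(c_1,\ldots,c_k)\), let \(q(x)\) be the center nearest to \(x\), with ties going to the lowest index, and let \(V_j\) be the cell assigned to \(c_j\). Put
\[
 u(x)=\|x-q(x)\|^2,\qquad \Phi(C)=\int uf,\qquad \Phi_\star=\min_C\Phi(C).
\]
We use two families. A density is \emph{near-Gaussian} if \(f=\varphi e^h\), where \(\varphi\) is the standard normal density, \(h\in C^1\), \(|h|\le1\), and \(|x\cdot\nabla h|\le1\). The \emph{Student} density with \(\nu>2\) degrees of freedom is proportional to \((\nu+\|x\|^2)^{-(d+\nu)/2}\). In both families, Zador's theorem gives \(\Phi_\star\asymp k^{-2/d}\) \citep[Theorem~6.2]{gl}. The revival threshold is \(\theta/k\) for a fixed \(\theta\in(0,1)\), the published value being \(0.1\). The positive constants \(c,K\) may change between uses and may depend on \(d,\theta,\nu\), but not on \(k\).

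\section{Revival accepts only poor fixed points}\label{sec:fixed}

Call \(C\) a \emph{Lloyd fixed point} if its centers are distinct and \(c_j=\mathbb E[X\mid X\in V_j]\) for all \(j\). Call it \emph{accepted} if also \(P(V_j)\ge\theta/k\) for all \(j\). Let \(\Psi_k\) be the infimum of \(\Phi\) over accepted fixed points, with \(\Psi_k=\infty\) if there are none.

Accepted fixed points exist for the planar Gaussian. Cut the plane into \(k\) equal sectors and put a center at the mean of each. Every cell has mass \(1/k\), so revival never acts. However, all centers lie on one circle, and the loss is at least \(\operatorname{Var}\|X\|=2-\pi/2\) for every \(k\).

\paragraph{How small can the loss be?}
Other arrangements may do better, but none comes close to the optimum.

\begin{proposition}\label{prop:lower}
The following hold for all sufficiently large \(k\).
\begin{enumerate}
\item[(a)] For every near-Gaussian density with \(d\le2\), \(\Psi_k\ge ck^{-2/3}(\log k)^{-6}\). In the plane, therefore,
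\[
 \Psi_k/\Phi_\star\ge c\,k^{1/3}(\log k)^{-6}.
\]
\item[(b)] For the standard Gaussian with \(d=3\), \(\Psi_k/\Phi_\star\ge c(\log k)^{2/3}\).
\item[(c)] For the Student density in any dimension, \(\Psi_k\ge k^{-\frac23(1-2/\nu)-o(1)}\). The ratio \(\Psi_k/\Phi_\star\) is thus at least a positive power of \(k\) whenever \((d-3)\nu<2d\).
\end{enumerate}
\end{proposition}

For the Gaussian on the line, the optimum is the only Lloyd fixed point \citep[Theorem~5.1]{gl}, so (a) leaves no accepted point at all. The Faiss version studied by \citet{assylbekov} disables revival for \(d\le2\). Part (b) shows that this cutoff misses a Gaussian case, and (c) shows that no cutoff by dimension covers heavy tails.

The proof rests on a lemma that does not involve the threshold. It says that a fixed point with some loss in the tail must have a much larger loss overall. For \(f\) in either family, choose a continuous nondecreasing function \(\omega\ge-1\) with
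\[
 -x\cdot\nabla\log f(x)\ge\omega(\|x\|).
\]
For \(1\le\beta\le2\), define the nondecreasing functions
\[
 b(r)=\frac{(\omega(r)-d-2\beta)_+}{1+2\beta},\qquad
 g(r)=\exp\int_0^r\frac{b(s)}s\,ds,\qquad
 \lambda(r)=g(r)\bigl(1+b(r)\bigr).
\]
Since \(\omega(0)\le0\), the function \(b\) vanishes near zero. Note that \(\lambda=g+rg'\).

\begin{lemma}\label{lem:tail}
Let \(C\) be a Lloyd fixed point. If \(\lambda(\|q(x)\|)\le\beta\lambda(\|x\|)\) for all \(\|x\|\le R\), then
\[
 g(R)\,b(R)\int_{\|x\|>R}uf\le(d+5)\,\Phi(C).
\]
\end{lemma}

\paragraph{Proof.}
We may assume \(b(R)>0\). Write \(r=\|x\|\) and take the Lipschitz field \(v(x)=g(\min\{r,R\})\,x\). The function \(u\) is locally Lipschitz, with \(\nabla u=2(x-q)\) almost everywhere. Apply the divergence theorem to \(ufv\) on balls of growing radius. The boundary term tends to zero in both families, because \(\nu>2\). The fixed-point condition gives \(\int_{V_j}(x-c_j)\cdot v(c_j)f=0\) on each cell. Hence
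\begin{equation}\label{eq:virial}
 \int\bigl(-v\cdot\nabla\log f-\operatorname{div}v\bigr)\,uf
 =2\int(x-q)\cdot\bigl(v(x)-v(q)\bigr)f.
\end{equation}

The Jacobian of \(v\) is symmetric. For \(r<R\), its radial eigenvalue is \(\lambda(r)\) and its other eigenvalues are \(g(r)\le\lambda(r)\). For \(r>R\), it equals \(g(R)I\). On the segment from \(q\) to \(x\), the norm is largest at an endpoint. Integrating along this segment gives
\[
 (x-q)\cdot\bigl(v(x)-v(q)\bigr)\le
 \begin{cases}\beta\lambda(r)\,u(x),&r\le R,\\ \lambda(R)\,u(x),&r>R.\end{cases}
\]
Thus \eqref{eq:virial} implies \(\int A(r)\,uf\le0\), where
\[
 A(r)=\begin{cases}
 g(r)\bigl[\omega(r)-d-2\beta-(1+2\beta)b(r)\bigr],&r<R,\\
 g(R)\bigl[\omega(r)-d-2-2b(R)\bigr],&r>R.
 \end{cases}
\]
The first bracket is zero wherever \(\omega\ge d+2\beta\). Elsewhere \(g=1\) and that bracket is at least \(-(d+5)\). The second bracket is at least \(b(R)\), since \(\omega(r)\ge\omega(R)=d+2\beta+(1+2\beta)b(R)\). These two bounds prove the lemma.

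\paragraph{Proof of Proposition~\ref{prop:lower}(a).}
Let \(C\) be accepted. For now, allow a near-Gaussian density in any dimension. Jensen's inequality on \(V_j\) gives
\[
 P(V_j)\,e^{\|c_j\|^2}\le\mathbb E\,e^{c_j\cdot X}\le e^{1+\|c_j\|^2/2}.
\]
Every center therefore has norm at most \(\rho=\sqrt{2\log(ek/\theta)}\).

Take \(\omega(r)=r^2-\kappa\), with \(\kappa=1\) in general and \(\kappa=0\) for the standard Gaussian. Put \(\eta=\rho^{-3}\) and \(\beta=\exp(2\rho^{-2})\). Almost everywhere,
\[
 (\log\lambda)'=\frac br+\frac{b'}{1+b}\le\frac r3+\frac{2r}3=r.
\]
Hence \(\lambda(r+\eta)\le\beta\lambda(r)\) for \(r\le\rho+\eta\). Also \(1/(1+2\beta)=1/3-O(\rho^{-2})\). Evaluating the integral that defines \(g\) then gives
\[
 g(R)\asymp R^{-(d+2+\kappa)/3}e^{R^2/6},\qquad b(R)\asymp R^2,
 \qquad\text{for }d+6\le R\le\rho+\eta.
\]
For \(R\) in this range, Lemma~\ref{lem:tail} shows that
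\begin{equation}\label{eq:gauss}
 \dist(x,C)\le\eta\ \text{ for all }\|x\|\le R
 \quad\Longrightarrow\quad
 \Phi(C)\ge cR^{(4-d-\kappa)/3}e^{R^2/6}\int_{\|x\|>R}uf.
\end{equation}

Let \(x_0\) be a point of least norm with \(\dist(x_0,C)\ge\eta\), and put \(R_0=\|x_0\|\). Then \(R_0\le\rho+\eta\). On the ball of radius \(\eta/2\) about \(x_0\), we have \(u\ge\eta^2/4\) and \(f\ge ce^{-R_0^2/2}\). At least half of this ball has norm greater than \(R_0\), so
\begin{equation}\label{eq:hole}
 \int_{\|x\|>R_0}uf\ge c\,\eta^{d+2}e^{-R_0^2/2}.
\end{equation}
Now let \(d\le2\). If \(R_0<d+6\), then \eqref{eq:hole} already exceeds the claimed bound. Otherwise, the choice of \(x_0\) lets us apply \eqref{eq:gauss} at \(R_0\), and
\[
 \Phi(C)\ge c\,\eta^4e^{-R_0^2/3}\ge c\,\rho^{-12}e^{-\rho^2/3}\ge c\,k^{-2/3}(\log k)^{-6}.
\]

\paragraph{Proof of Proposition~\ref{prop:lower}(b).}
Keep this notation, with \(d=3\) and \(\kappa=0\), and put \(R=\frac12\sqrt{\log k}\). If \(R_0\le R\), then \eqref{eq:hole} gives \(\Phi(C)\ge c\eta^5k^{-1/8}\), which suffices. Otherwise \eqref{eq:gauss} applies at \(R\).

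Let \(m\) be the number of centers with norm at least \(R-1/R\). Apply Jensen's inequality on each cell to the convex function \(\psi(x)=(\|x\|-R+2/R)_+\). This gives
\[
 \frac{m\theta}{kR}\le\sum_jP(V_j)\psi(c_j)\le\mathbb E\,\psi(X)\le Ke^{-R^2/2}.
\]
The shell \(R<\|x\|<R+1/R\) has volume at least \(4\pi R\). Put \(s=c_0(e^{R^2/2}/k)^{1/3}\). For large \(k\) we have \(s<1/R\), so only these \(m\) centers come within \(s\) of the shell. Their balls of radius \(s\) have total volume at most \(Kc_0^3R\). For a small constant \(c_0\), they cover at most half of the shell. Consequently,
\[
 \int_{\|x\|>R}uf\ge cRs^2e^{-R^2/2}\ge cRk^{-2/3}e^{-R^2/6}.
\]
The exponential factors cancel in \eqref{eq:gauss}, leaving \(\Phi(C)\ge cR^{4/3}k^{-2/3}\). This proves (b).

\paragraph{Proof of Proposition~\ref{prop:lower}(c).}
The Student tail satisfies \(P(\|X\|>r)\le Kr^{-\nu}\). Hence there is a constant \(K_0\) such that every measurable \(V\) obeys
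\begin{equation}\label{eq:student}
 \Bigl\|\int_Vx\,dP\Bigr\|\le\int_0^\infty\min\{P(V),Kr^{-\nu}\}\,dr\le K_0P(V)^{1-1/\nu}.
\end{equation}
All centers of an accepted \(C\) therefore have norm at most \(Kk^{1/\nu}\).

Take \(\omega(r)=(d+\nu)r^2/(\nu+r^2)\) and fix \(1<\beta<\min\{2,\nu/2\}\). Constants in this proof may depend on \(\beta\). With \(p=(\nu-2\beta)/(1+2\beta)>0\), we have
\[
 b(r)=p-O(r^{-2}),\qquad g(r)\asymp(1+r)^p,\qquad(\log\lambda)'\le\frac K{1+r}.
\]
So for some constant \(\eta\in(0,1/2)\), the inequality \(\dist(x,C)\le\eta(1+\|x\|)\) implies \(\lambda(\|q(x)\|)\le\beta\lambda(\|x\|)\).

Let \(x_0\) have least norm among the points with \(\dist(x,C)\ge\eta(1+\|x\|)\). Then \(R=\|x_0\|\le Kk^{1/\nu}\). The outer half of the ball of radius \(\eta(1+R)/2\) about \(x_0\) gives \(\int_{\|x\|>R}uf\ge c(1+R)^{2-\nu}\). If \(b(R)<p/2\), then \(R\) is bounded and \(\Phi(C)\ge c\). Otherwise, Lemma~\ref{lem:tail} and \(p<\nu-2\) give
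\[
 \Phi(C)\ge cR^{p+2-\nu}\ge c\,k^{-(\nu-2-p)/\nu}.
\]
As \(\beta\) decreases to \(1\), \(p\) tends to \((\nu-2)/3\). This proves (c).

\paragraph{Is the exponent sharp?}
Part (a) cannot be improved in the plane by more than a power of \(\log k\).

\begin{proposition}\label{prop:sharp}
For every sufficiently large \(k\), there is a density \(\varphi e^{h_k}\) on \(\mathbb R^2\), with
\[
 \sup_x\bigl(|h_k(x)|+|x\cdot\nabla h_k(x)|\bigr)\le K/\log k,
\]
that has a Lloyd fixed point with all cell masses \((1+o(1))/k\) and loss at most \(K(k/\log k)^{-2/3}\).
\end{proposition}

The construction refines the sector example. It places the centers on about \((k/\log k)^{1/3}\) circles, whose radii optimally quantize \(\|X\|\), and cuts each ring into thin cells of equal mass. Appendix~\ref{app:rings} gives the proof.

\section{A run keeps reviving or pays the loss}\label{sec:runs}

We use the printed recipe as reproduced by \citet{assylbekov} and \citet{weissa}. Divide all counts and sums by the batch size \(B\). If a batch assigns count \(n_j\) and sum \(s_j\) to center \(j\), the update is
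\[
 (N_j,S_j)\leftarrow(1-\alpha_t)(N_j,S_j)+\alpha_t(n_j,s_j),\qquad c_j=S_j/N_j,
\]
starting from \(N_j=10^{-10}/B\). Every five batches, a check revives the centers with \(N_j<(\theta/k)\sum_iN_i\). Each is paired with its own donor \(c_i\) among the other centers. The two then take half of the donor's count each, and positions within \(\delta\|c_i\|\) of \(c_i\), where \(0<\delta<1\). The returned centers are the means of the assignments made in the last of \(T\) epochs.

Fix \(k\) and \(T\), and draw \(n\) independent observations from a density in either family. Let \(n\to\infty\) through powers of two, so that \(B\) divides \(n\). The printed laws give \(B\asymp n^{0.88}\) and, for large \(n\), a peak step of one. The cosine schedule then has \(\alpha_t\ge0.1\) throughout and \(\alpha_t\le0.55\) in the second half of training. We allow any initial centers in the convex hull of the observations, which includes random rows, k-means++ seeds, and a global optimum.

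\begin{proposition}\label{prop:runs}
For every \(\gamma<\Psi_k\), there is a number \(W\), independent of \(n\), such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] For all initial centers and donor choices, every \(W\) consecutive batches in the second half of training contain a revival or an iterate with \(\Phi>\gamma\).
\item[(b)] Every Lloyd fixed point of the sample with at least \(\theta n/k\) observations per cluster has \(\Phi>\gamma\).
\end{enumerate}
\end{proposition}

\paragraph{Proof.}
Implicit constants here may depend on \(k\). Each batch is marginally an independent sample of size \(B\). Intersections \(V\) of at most \(k\) open or closed half-spaces form a VC class, and \(\mathbb E\|X\|^2<\infty\). The largest error of a batch in estimating \(P(V)\) and \(\int_Vx\,dP\) therefore has expectation \(O(B^{-1/2})\) \citep[Theorem~2.14.1]{vw}. There are \(O(n^{0.12})\) batches. By Markov's inequality and a union bound, with probability tending to one, all these errors are at most \(n^{-0.1}\) and all observations have norm at most \(\sqrt n\). We work on this event. Updates take convex combinations and splits shrink the donor's statistics, so all \(N_j\) and \(S_j\) stay bounded.

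If (a) fails, there is a sequence of runs with \(n,W\to\infty\), each containing \(W\) batches with no revival and with \(\Phi\le\gamma\) throughout. Count time from the first check of this stretch. Every check finds \(N_j\ge0.1\,\theta/k\), and each update retains at least \(0.45\) of a count. Thus the counts are bounded below and the centers \(C_t\) are bounded.

For trial centers \(Z=(z_1,\ldots,z_k)\), put
\[
 F_t(Z)=\sum_j\bigl(2S_{j,t}\cdot z_j-N_{j,t}\|z_j\|^2\bigr),\qquad
 J(Z)=\mathbb E\|X\|^2-\Phi(Z).
\]
Then \(F_{t+1}=(1-\alpha_t)F_t+\alpha_tG_t\), where \(G_t\) is the same expression formed from \((n_j,s_j)\). Nearest-center assignment is optimal, so \(G_t(Z)\le J(Z)+o(1)\) uniformly for bounded \(Z\), while \(G_t(C_t)=J(C_t)+o(1)\). Unrolling the recursion gives \(F_t(C_t)\le G_t(C_t)+O(0.9^t)+o(1)\). Completing the square in \(F_{t+1}\) now yields
\[
 F_{t+1}(C_{t+1})\ge F_t(C_t)+\sum_jN_{j,t+1}\|c_{j,t+1}-c_{j,t}\|^2-O(0.9^t)-o(1).
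\]
Since \(F_t(C_t)\) is bounded, the squared moves sum to \(o(W)\). We can therefore choose blocks of batches whose lengths tend to infinity and whose total movement tends to zero. Along a subsequence, the centers converge to some \(C\) uniformly on these blocks.

The identity \(N_{j,t+1}(c_{j,t+1}-c_{j,t})=\alpha_t(s_j-n_jc_{j,t})\) shows that
\begin{equation}\label{eq:rest}
 \int_{V_{j,t}}(x-c_{j,t})\,dP\longrightarrow0
\end{equation}
uniformly on the blocks. At the last check of a block, \(\sum_iN_i\to1\), and \(N_j\) is a weighted average of the masses \(P(V_{j,t})\) in that block, up to \(o(1)\). So each cell has mass at least \(\theta/k-o(1)\) at some time in the block.

Suppose that \(c_i=c_j\) in the limit, with \(i<j\). At the time just found for \(j\), its cell is nonempty, so the two centers differ. Then \(V_{j,t}\) lies on one side of their bisector, and by \eqref{eq:rest} its mean is within \(o(1)\) of that bisector. A fixed positive mass would thus lie in slabs of vanishing width, which is impossible for a distribution with a density. Hence the centers of \(C\) are distinct, and the cell masses and means are continuous at \(C\). It follows that \(C\) is an accepted fixed point with \(\Phi(C)\le\gamma<\Psi_k\), a contradiction.

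For (b), apply the same argument to the constant run that starts from the counts and sums of the given fixed point and uses the whole sample as each batch, with step \(1/2\).

\paragraph{Comparison with Lloyd.}
The mean training loss converges to \(\Phi\) uniformly over bounded centers, so these bounds also hold for the training loss. Lloyd stays at the optimum when started there, and its expected ratio from k-means++ seeds is \(O(\log k)\) \citep{arthur}. On a large planar Gaussian sample, e-means must instead keep relocating centers throughout the second half of training or reach a ratio of at least \(k^{1/3-o(1)}\).

\paragraph{Can repeated revival avoid the loss?}
For sufficiently heavy tails, it cannot. Call a check \emph{complete} if it finds a donor for every center below the threshold. This is automatic unless more than half of the centers are below it.

\begin{proposition}\label{prop:heavy}
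Take a Student density and suppose that \((1+\delta)^\nu\le2\). With probability tending to one, for all initial centers and donor choices, the centers after every complete check satisfy
\[
 \Phi/\Phi_\star\ge c\,k^{2/d+2/\nu-1}.
\]
If each batch is replaced by \(P\) itself and the initial counts by zero, the returned centers obey the same bound, provided that the checks in the last epoch and the check preceding it are complete.
\end{proposition}

The exponent is positive when \((d-2)\nu<2d\). The library uses \(\delta=10^{-4}\) \citep{weissa}.

\paragraph{Proof.}
Work on the event from the preceding proof. By \eqref{eq:student}, there is \(\varepsilon=o(1)\) such that the initial statistics and all batch statistics lie in the convex set
\[
 \bigl\{(N,S):\|S\|\le K_0N^{1-1/\nu}+\varepsilon\bigr\}.
\]
Updates preserve this set. A split halves \(N\) and multiplies \(\|S\|\) by at most \((1+\delta)/2\le2^{-(1-1/\nu)}\), so it preserves the set too. A center that passes a check has \(N_j\ge0.1\,\theta/k\), and hence norm at most \(Kk^{1/\nu}\). After a complete check, all centers satisfy such a bound. The points beyond twice this radius have mass at least \(c/k\) and contribute loss at least \(ck^{2/\nu-1}\).

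For the second claim, we show that the mean of a convex cell containing a point \(z\) has norm at most \(K(1+\|z\|)\). Use polar coordinates \(z+sy\), with \(\|y\|=1\). The cell meets each ray in an initial segment. The conditional mean of \(s\) on that segment is at most its conditional mean on the part \(s\ge2(1+\|z\|)\) of the full ray. There the radial density is comparable to \(s^{-1-\nu}\), so this mean is at most \(K(1+\|z\|)\).

Each update therefore multiplies \(1+\max_j\|c_j\|\) by at most \(K\), and only five updates separate two checks. All cell means in the last epoch have norm at most \(Kk^{1/\nu}\). The returned centers are averages of these means, so the same tail estimate applies.

\section{Conclusion}

Mass-based revival needs neither an isolated group nor one-dimensional data to fail. On a single Gaussian in dimension at most three, and on suitable Student distributions in every dimension, it rejects all Lloyd fixed points within any constant factor of the optimum once \(k\) is large. In the plane, the best accepted loss has exponent \(2/3\) over the near-Gaussian class, where the optimum has exponent \(1\). We have not proved a matching upper bound for the unperturbed Gaussian. We also leave open whether the Gaussian in dimension four or more has accepted fixed points of bounded ratio.

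\begin{thebibliography}{99}
\bibitem[Arthur and Vassilvitskii(2007)]{arthur}
D.~Arthur and S.~Vassilvitskii. k-means++: The advantages of careful seeding. In \emph{SODA}, 2007.
\bibitem[Assylbekov(2026)]{assylbekov}
Z.~Assylbekov. Two counterexamples for e-means. arXiv:2611.22065, 2026.
\bibitem[Bessa et~al.(2026)]{bessa}
Bessa et~al. The e-means paper, 2026. Cited through \citet{assylbekov} and \citet{weissa}.
\bibitem[Chevallier(2018)]{chevallier}
J.~Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. \emph{Journal of Applied Probability}, 55(4), 2018.
\bibitem[Gersho(1979)]{gersho}
A.~Gersho. Asymptotically optimal block quantization. \emph{IEEE Transactions on Information Theory}, 25(4), 1979.
\bibitem[Graf and Luschgy(2000)]{gl}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
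\bibitem[Graf et~al.(2012)]{glp}
S.~Graf, H.~Luschgy, and G.~Pag\`es. The local quantization behavior of absolutely continuous probabilities. \emph{Annals of Probability}, 40(4), 2012.
\bibitem[Lloyd(1982)]{lloyd}
S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28(2), 1982.
\bibitem[Pohozaev(1965)]{pohozaev}
S.~I. Pohozaev. Eigenfunctions of the equation \(\Delta u+\lambda f(u)=0\). \emph{Soviet Mathematics Doklady}, 6, 1965.
\bibitem[Quattrocchi(2024)]{quattrocchi}
F.~Quattrocchi. Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924, 2024.
\bibitem[van~der Vaart and Wellner(1996)]{vw}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Weiss(2026a)]{weissa}
E.~Weiss. Small is not dead: Distance-aware cluster revival for e-means. arXiv:2611.18238, 2026.
\bibitem[Weiss(2026b)]{weissb}
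E.~Weiss. Revive what pays: Evidence-weighted net-gain revival for mini-batch k-means. arXiv:2611.36708, 2026.
\end{thebibliography}

\appendix
\section{Construction for Proposition~\ref{prop:sharp}}\label{app:rings}

Put \(L=\log k\) and \(M=\lfloor(k/L)^{1/3}\rfloor\). The norm \(Y\) of a planar Gaussian has the log-concave density \(w(r)=re^{-r^2/2}\). Take an optimal \(M\)-level quantizer \(r_1<\cdots<r_M\) of \(Y\), and let \(D_M\asymp M^{-2}\) be its loss. Its intervals are \(I_i=[t_{i-1},t_i)\), where \(t_0=0\) and \(t_M=\infty\). Each \(r_i\) is the mean of its interval, and each inner endpoint is the midpoint of two levels. Let \(p_i\) be the mass of \(I_i\), and let \(\ell_i\le r_i\) be the distance from \(r_i\) to the nearer endpoint.

\paragraph{The radii.}
For \(0\le i<M\),
\[
 r_{i+1}-t_i\le\mathbb E[Y-t_i\mid Y>t_i]=e^{t_i^2/2}\int_{t_i}^\infty e^{-s^2/2}\,ds\asymp\frac1{1+t_i},
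\]
with equality in the first step when \(i=M-1\). Since \(t_i-r_i=r_{i+1}-t_i\), every bounded \(I_i\) has length \(O(1/(1+r_i))\). On it, \(w(r)\asymp re^{-r_i^2/2}\), so its mean lies at distance \(\asymp|I_i|\) from both endpoints. For the last interval, \(t_{M-1}\to\infty\), \(\ell_M\asymp1/t_{M-1}\), and \(p_M=e^{-t_{M-1}^2/2}\). In all cases,
\begin{equation}\label{eq:rings}
 \ell_i\asymp\ell_{i\pm1}\asymp|r_{i\pm1}-r_i|,\qquad
 \ell_i\le\frac K{1+r_i},\qquad p_i\asymp w(r_i)\,\ell_i.
\end{equation}
The conditional density on \(I_i\) is \(O(1/\ell_i)\), so its variance is at least \(c\ell_i^2\). Thus \(\sum_ip_i\ell_i^2\le KD_M\).

We next use a standard insertion and removal argument, as in \citet{glp}. Some interval of an optimal \((M-1)\)-level quantizer has loss at least \(D_{M-1}/M\). Splitting it at its mean lowers its conditional loss by at least the square of its mean absolute deviation. For a log-concave law, this is at least a universal fraction of the variance. Hence \(D_{M-1}-D_M\ge cM^{-3}\). Conversely, removing \(r_i\) and assigning \(I_i\) to a neighboring level costs \(p_i(r_{i\pm1}-r_i)^2\). Therefore
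\begin{equation}\label{eq:equal}
 p_i\ell_i^2\ge cM^{-3}\ge cL/k.
\end{equation}
In particular, \(kp_i\ge cL\) for all \(i\), and the formula for \(p_M\) gives \(r_M^2\le KL\).

\paragraph{The cells.}
Round the numbers \(kp_i\) to integers \(k_i\) with sum \(k\). Place \(k_i\) equally spaced centers on the circle of radius \(r_i\), and put
\[
 a_i=\frac\pi{k_i}\le\frac{K\ell_i^2}L,\qquad
 \mu_i=\frac{p_i}{k_i}=\frac{1+o(1)}k,\qquad
 \varepsilon_i=\frac{\ell_i^2}L,
\]
where the first bound is \eqref{eq:equal}. A point of norm \(r\) has squared distance \((r-r_i)^2+E_i\) to the nearest center on circle \(i\), with \(0\le E_i\le rr_ia_i^2\). By \eqref{eq:rings}, the Gaussian loss is at most
\begin{equation}\label{eq:ringloss}
 D_M+\sum_ip_ir_i^2a_i^2\le D_M+K\sum_ip_i\ell_i^2\le KM^{-2}.
\end{equation}

For \(r\in I_i\), we have \(E_i\le K(r/r_i)\varepsilon_i\ell_i^2\). The excess \((r-r_j)^2-(r-r_i)^2\) of another circle \(j\) is at least \(4\ell_i\) times the distance from \(r\) to the endpoint of \(I_i\) facing \(r_j\). It is also at least \(c\ell_i^2\) if \(|j-i|\ge2\). So the point goes to circle \(i\) unless \(r\) is within \(O(\varepsilon_i\ell_i)\) of an endpoint, in which case it may go to the adjacent circle across that endpoint.

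Rotate coordinates so that a given center is \(z=(r_i,0)\), and let \(\tau\) be the polar angle. Its cell \(V\) lies in the sector \(|\tau|\le a_i\). It differs from the box \(\{r\in I_i,\ |\tau|\le a_i\}\) by a set of Gaussian mass \(O(\varepsilon_i\mu_i)\), on which \(x-z=(O(\ell_i),O(r_ia_i))\). The box has mass \(\mu_i\), and its mean differs from \(z\) by \((O(r_ia_i^2),0)\), where \(r_ia_i^2\le K\varepsilon_i\ell_i\). Hence \(V\) has mass \((1+o(1))/k\), and
\begin{equation}\label{eq:defect}
 \int_V(x-z)\,\varphi=\varepsilon_i\mu_i\,\bigl(O(\ell_i),\,O(r_ia_i)\bigr).
\end{equation}

\paragraph{The correction.}
Fix a smooth, even, nonzero function \(\chi\ge0\) supported in \((-1/2,1/2)\). With \(s=(r-r_i)/\ell_i\) and \(y=\tau/a_i\), define
\[
 \zeta=\frac{p_i}{\ell_iw(r)}\bigl[A_1\chi'(s)\chi(y)+A_2\chi(s)\chi'(y)\bigr].
\]
This function is supported inside \(V\). Since \(\varphi\,dx=w(r)\,dr\,d\tau/(2\pi)\), each of its two terms has Gaussian integral zero. Parity and integration by parts give
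\[
 \int_V(x-z)\,\zeta\varphi=-\mu_i\,\bigl(\sigma_iA_1\ell_i,\ \sigma_iA_2r_ia_i\bigr),\qquad
 \sigma_i=\frac12\int\chi(s)\,ds\int\chi(y)\cos(a_iy)\,dy\asymp1.
\]
We can therefore cancel \eqref{eq:defect} exactly with \(A_1,A_2=O(\varepsilon_i)\). By \eqref{eq:rings}, the factor \(p_i/(\ell_iw(r))\) is bounded on the support of \(\zeta\). Using \(rw'/w=1-r^2\), we obtain
\[
 |\zeta|+r|\partial_r\zeta|\le K\varepsilon_i\bigl(1+r_i^2+r_i/\ell_i\bigr)\le K/L.
\]

Make this correction in every cell and put \(h_k=\log(1+\zeta)\). Then \(\varphi e^{h_k}\) is a smooth probability density with the same cell masses as \(\varphi\), and every center is exactly the mean of its cell. Its loss is at most \(1+K/L\) times the bound \eqref{eq:ringloss}. This proves Proposition~\ref{prop:sharp}.

\end{document}
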